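\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Vector Lyapunov functions and sharp convergence rates\\ for degenerate constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic programming with full steps and approximate Hessians is usually analyzed at an isolated solution with a unique multiplier. We construct vector Lyapunov functions that need neither property. If twice the approximate Hessian dominates the curvature of the Lagrangian, a stationary point of a semialgebraic problem with bounded multipliers is stable if and only if it is a local minimizer. For nonlinear programs with quadratic growth and a slowly varying approximation of relative error $\rho<1$, we show that the worst-case linear rate is exactly $\max\{\rho,1/2\}$. With elastic subproblems, this rate is guaranteed without any constraint qualification.
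\end{abstract}

\section{Introduction}
A Lyapunov function for a constrained optimization algorithm has to balance cost against feasibility. Cunis and Kolmanovsky \cite{CK} recently built one for the primal iterates of sequential quadratic programming (SQP) from two coupled dissipation inequalities. They obtain local stability and linear convergence under three hypotheses: the constraints are equalities with surjective derivative, the subproblems are strongly convex with modulus $\mu$, and the error in the gradient of the Lagrangian has a Lipschitz constant $\gamma<\mu$. These hypotheses force the solution to be isolated and its multiplier to be unique.

A unique multiplier is also assumed in the standard local theory of the full-step method \cite{Bonnans94,IS}. Nurkanovi\'c \cite{Nurkanovic} proves linear convergence without strict complementarity when the Hessian error is small relative to a sensitivity constant. Under linear independence and strict complementarity, the exact rate of a smooth iteration is given by a two-sided inequality between reduced Hessians \cite{MBD}. Degenerate problems are mostly treated by changing the iteration. Stabilized SQP regularizes the dual variable and converges superlinearly with exact Hessians \cite{Wright,FS,HS}. Anitescu \cite{Anitescu} obtains linear convergence under quadratic growth and the Mangasarian--Fromovitz condition by a line search. Prox-linear and related methods converge under error bounds \cite{DL} or for tame data \cite{BP,Pauwels}, provided that the model overestimates the objective at the new iterate. A full SQP step need not have this property.

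This paper treats the unmodified iteration for equality, inequality and conic constraints, and strengthens the main theorem of \cite{CK} in two ways. First, we replace $\gamma<\mu$ by a one-sided curvature bound, whose constant is optimal, and give \emph{necessary and sufficient} conditions for stability, asymptotic stability and exponential stability (Theorem~\ref{thm:stability}). The Hessian approximations may switch arbitrarily, and minimizers need not be isolated. Related characterizations are known for gradient flows \cite{AK} and for the subgradient method with small steps \cite{JL}. Second, we determine the rate for nonlinear programs (Theorem~\ref{thm:rate}). For a relative Hessian error $\rho$, it is $\rho$ if the multiplier is unique. In general it is $\max\{\rho,1/2\}$, provided that the approximation varies slowly. The approximation then has to fit only some of the multipliers, regardless of which ones the subproblems return. This allows us to remove the constraint qualification in elastic mode (Corollary~\ref{cor:elastic}). The Appendix obtains the rate $\gamma/\mu$ under the hypotheses of \cite{CK}, which require less smoothness of the constraints than our two theorems.

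Several of our tools have precedents. The division into feasibility and optimality follows \cite{CK}. Our value function for optimality is a version, for a set of multipliers, of the nonsmooth augmented Lagrangian with which Bonnans \cite{Bonnans89} studied unit steps. That a short step indicates a nearby, almost stationary point is an idea from \cite{DL}, and the length estimate in Theorem~\ref{thm:stability} follows \cite{AB}. The dissipation inequalities behind the sharp rate (Proposition~\ref{prop:rate}) appear to be new.

\paragraph*{Notation}
We write $\mathbb B$ for the closed Euclidean unit ball, $A^*$ for the adjoint of a matrix, and $\imath_K$ for the indicator function of a set $K$. A convex function $h$ has subdifferential $\partial h$ and conjugate $h^*$. Recall that $\partial h$ is monotone with closed graph, and that $y\in\partial h(z)$ if and only if $y$ maximizes $\ip{\cdot}{z}-h^*$, the maximum being $h(z)$. The letter $c$ denotes positive constants that may change from line to line. All constants and all terms $O(\cdot)$, $o(\cdot)$ are uniform over the Hessian approximations and the solutions of the subproblems.

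\section{Problem Statement}
Let $\varphi:\R^n\to\R$ and $g:\R^n\to\R^m$ be continuously differentiable, and let $h:\R^m\to\R\cup\{\infty\}$ be proper, closed and convex. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ F(x):=\varphi(x)+h(g(x)).
\end{equation}
The choice $h=\imath_K$ gives the constraint $g(x)\in K$, and $K=\{0\}$ is the case of \cite{CK}. Put $L(x,y)=\varphi(x)+\ip{y}{g(x)}$. Derivatives of $L$ are taken in $x$. We call $x$ \emph{stationary} if $\nabla L(x,y)=0$ for some $y\in\partial h(g(x))$, and define the residual
\[
R(x)=\inf\{\|\nabla L(x,y)\| : y\in\partial h(g(x))\}\in[0,\infty].
\]
Fix a stationary point $\bar x$. After translations we may assume that
\[
\bar x=0,\qquad g(0)=0,\qquad \varphi(0)=h(0)=0.
\]
Then $h^*\ge0$, with equality exactly on $\partial h(0)$. Let $J=\nabla g(0)$. The multiplier set and the critical cone are
\[
\Lambda=\{y\in\partial h(0):\nabla L(0,y)=0\},\qquad
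C=\{w:\ip{\nabla L(0,y)}{w}\le0\ \text{for all }y\in\partial h(0)\}.
\]

Given a point $x$ and a symmetric matrix $H$, the subproblem is
\begin{equation}\label{eq:sub}
\min_{d\in\R^n}\ \ip{\nabla\varphi(x)}{d}+\tfrac12\ip{d}{Hd}+h(g(x)+\nabla g(x)d).
\end{equation}
A \emph{step} from $x$ consists of a point $x^+=x+d\in r\mathbb B$ and a multiplier $y$ such that
\begin{equation}\label{eq:step}
\nabla L(x,y)+Hd=0,\qquad y\in\partial h(z),\qquad z:=g(x)+\nabla g(x)d.
\end{equation}
The small radius $r$, fixed in Lemma~\ref{lem:posed}, only discards remote stationary points of nonconvex subproblems. With $\Phi_H(x)$ the set of these points $x^+$, we study the iteration
\begin{equation}\label{eq:iteration}
x_{k+1}\in\Phi_{H_k}(x_k),\qquad H_k\in\cH,\quad k\in\mathbb N.
\end{equation}

The point $\bar x$ is \emph{stable} if, for each neighbourhood $U_1$, all sequences \eqref{eq:iteration} starting in some neighbourhood $U_0$ remain in $U_1$. It is \emph{asymptotically stable} if, in addition, all sequences starting near $\bar x$ converge to $\bar x$. It is \emph{exponentially stable with rate} $p\in(0,1)$ if there is $\Gamma>0$ such that all sequences starting near $\bar x$ satisfy
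\[
\|x_k-\bar x\|\le\Gamma p^k\|x_0-\bar x\|,\qquad k\in\mathbb N.
\]

\begin{assumption}[Standing assumptions]\label{ass:standing}
(a) The derivatives $\nabla\varphi$ and $\nabla g$ are Lipschitz continuous near $\bar x$. (b) The set $\Lambda$ is bounded. (c) The set $\cH$ is a nonempty compact set of symmetric matrices, each positive definite on $\spn C$.
\end{assumption}

For nonlinear programs, (b) is the Mangasarian--Fromovitz condition. It is automatic if $h$ is finite. Each of our two theorems uses one further assumption. For the first, let
\[
D(x,w,y)=L(x+w,y)-L(x,y)-\ip{\nabla L(x,y)}{w}.
\]
Fix a subspace $E\subset\R^m$ that contains every $z$ near $0$ for which $\partial h(z)$ meets a fixed neighbourhood of $\Lambda$, and put $N=J^{-1}(E)$. One can always take $E=\spn\dom h$. For equality constraints this gives $N=\ker J$.

\begin{assumption}[Curvature bound]\label{ass:curv}
Every $H\in\cH$ is positive definite on $N$, and there is $\theta>0$ such that
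\[
D(x,w,y)\le\ip{w}{Hw}-2\theta\|w\|^2
\]
for all $H\in\cH$, all $y\in\Lambda$, and all sufficiently small $x\in\R^n$ and $w\in N$.
\end{assumption}

For $C^2$ data we write $A_y=\nabla^2L(0,y)$. The inequality then holds for some $\theta$ if and only if all the matrices $2H-A_y$ are positive definite on $N$. It imposes no lower bound on $A_y$.

\begin{assumption}[Relative error $\rho$]\label{ass:rho}
The functions $\varphi,g$ are $C^2$ and $h$ is polyhedral. There are $\rho\in[0,1)$ and a nonempty compact set $\Lambda_0\subset\Lambda$ such that $q(w):=\max_{y\in\Lambda_0}\ip{w}{A_yw}$ satisfies, for all $H\in\cH$,
\begin{equation}\label{eq:window}
q(w)\ge(1-\rho)\ip{w}{Hw}\quad\text{on }C,\qquad
q(w)\le(1+\rho)\ip{w}{Hw}\quad\text{on }\spn C.
\end{equation}
\end{assumption}

For $C^2$ data, polyhedral $h$ and bounded $\Lambda$, quadratic growth of $F$ at $\bar x$ is equivalent to $\max_{y\in\Lambda}\ip{w}{A_yw}>0$ on $C\setminus\{0\}$ \cite[Theorems 13.14 and 13.24]{RW}. By compactness, Assumption~\ref{ass:rho} therefore holds with $\Lambda_0=\Lambda$ and some $\rho<1$ whenever $F$ grows quadratically and all $2H-A_y$ are positive definite on $\spn C$. No single multiplier has to satisfy the second-order sufficient condition.

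\begin{remark}
Our $H_k$ is twice the matrix so named in \cite{CK}. For $C^2$ data, the hypotheses of that paper, taken at $x_k=\bar x$, imply all three assumptions with $\rho=\gamma/\mu$. The converse fails even without constraints. If $\nabla^2\varphi=\operatorname{diag}(1,100)$ and $H=1.1\,\nabla^2\varphi$, then $\rho=1/11$, whereas $\gamma/\mu>9$.
\end{remark}

We close this section by showing that the iteration is well defined. For $\varepsilon>0$, let
\[
Y=\Lambda+\varepsilon\mathbb B,\qquad h_Y(z)=\max_{y\in Y}\{\ip{y}{z}-h^*(y)\}.
\]
The function $h_Y$ is finite and convex, $h_Y\le h$, $h_Y(0)=0$, and $\partial h_Y(z)$ is the set of maximizers.

\begin{lemma}[Multipliers]\label{lem:mult}
Let $x_j\to0$, $z_j\to0$, $y_j\in\partial h(z_j)\cup\partial h_Y(z_j)$ and $\nabla L(x_j,y_j)\to0$. Then $\dist(y_j,\Lambda)\to0$. Moreover, $y_j\in\partial h(z_j)$ and $h_Y(z_j)=h(z_j)$ for large $j$.
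\end{lemma}
\begin{proof}
Fix $\bar y\in\Lambda$. Maximality of $y_j$ gives $h^*(y_j)\le\ip{y_j-\bar y}{z_j}$. Suppose that $\dist(y_j,\Lambda)\ge t>0$ along a subsequence, and choose $y_j'\in[\bar y,y_j]$ with $\dist(y_j',\Lambda)=t$. These points are bounded. By convexity, $h^*(y_j')\le\ip{y_j'-\bar y}{z_j}\to0$ and $\nabla L(x_j,y_j')\to0$. Their cluster points thus lie in $\Lambda$, a contradiction. Hence $y_j$ is eventually interior to $Y$. The last claims follow because a local maximizer of a concave function is global.
\end{proof}

\begin{lemma}[Well-posedness]\label{lem:posed}
Let $r>0$ be sufficiently small. Then $\Phi_H(x)\ne\emptyset$ for all $x$ near $0$ and all $H\in\cH$. As $x\to0$, every step satisfies
\[
\|x^+\|\le c\|x\|,\qquad \dist(x^+,C)=o(\|x\|),\qquad \dist(y,\Lambda)\to0.
\]
\end{lemma}
\begin{proof}
Take $\varepsilon=1$ in this proof. By Lemma~\ref{lem:mult}, for small $r$, every step from $x\in r\mathbb B$ has $y\in Y$. Define
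\[
\pi(w)=\max\{\ip{\nabla L(0,y')}{w}:y'\in Y\cap\partial h(0)\}.
\]
This function is continuous, positively homogeneous and nonnegative. It vanishes exactly on $C$, because a segment from $\Lambda$ to any point of $\partial h(0)$ begins inside $Y$. By Assumption~\ref{ass:standing}(c) and compactness, there are $T,\nu>0$ with $T\pi(w)+\ip{w}{Hw}\ge\nu$ for all unit vectors $w$ and all $H\in\cH$. Taking $r\le1/T$, we get
\begin{equation}\label{eq:coercive}
\pi(u)+\ip{u}{Hu}\ge\nu\|u\|^2,\qquad u\in r\mathbb B.
\end{equation}

For a step with $u=x^+$, we have $z=Ju+O(\|x\|^2+\|x\|\|u\|)$ and $\nabla L(0,y)=-Hu+O(\|x\|)$. Insert these into the inequality $\ip{y-y'}{z}\ge0$, use $J^*(y-y')=\nabla L(0,y)-\nabla L(0,y')$, and maximize over $y'\in Y\cap\partial h(0)$. The result is
\[
\pi(u)+\ip{u}{Hu}\le c(\|x\|^2+\|x\|\|u\|).
\]
With \eqref{eq:coercive}, this gives $\|u\|\le c\|x\|$ and then $\pi(u)\le c\|x\|^2$. Thus $u/\|x\|$ is bounded and its cluster points, as $x\to0$, lie in $C$. Lemma~\ref{lem:mult} gives $\dist(y,\Lambda)\to0$.

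For existence, replace $h$ by $h_Y$ in \eqref{eq:sub} and minimize over $u=x+d\in r\mathbb B$. The objective is jointly continuous in $(x,H,u)$. For $x=0$, it vanishes at $u=0$ and is at least $\pi(u)+\frac12\ip{u}{Hu}\ge\frac\nu2\|u\|^2$. Its minimizers therefore tend to $0$ with $x$, uniformly in $H$. They are eventually interior and satisfy \eqref{eq:step} with $h_Y$ in place of $h$. By Lemma~\ref{lem:mult}, they satisfy \eqref{eq:step} itself.
\end{proof}

\section{Lyapunov-like Functions}
We use two pairs of functions. The first measures constraint violation and optimality and decides stability. The second measures the error along the critical cone and yields the rate.

For the first pair, let Assumption~\ref{ass:curv} hold. Since $\nabla g$ is Lipschitz continuous, we can fix $\varepsilon$ so small that $Y$ lies in the neighbourhood used to define $E$ and
\begin{equation}\label{eq:curvY}
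D(x,w,y')\le\ip{w}{Hw}-\theta\|w\|^2
\end{equation}
for $y'\in Y$, $H\in\cH$, and small $x\in\R^n$ and $w\in N$. By Lemma~\ref{lem:posed}, steps from points near $0$ have $y\in Y$ and $z\in E$.

\subsection{Value function for constraint violation}
Define
\[
v_1(x)=\dist(g(x),E)^2 .
\]
For equality constraints this is $\|g(x)\|^2$, as in \cite{CK}.

\begin{proposition}[Constraint violation]\label{prop:violation}
Every step from a point $x$ near $0$ satisfies
\[
v_1(x^+)\le c\|d\|^4,\qquad \dist(d,N)\le c\big(\|x\|\|d\|+\sqrt{v_1(x)}\big).
\]
\end{proposition}
\begin{proof}
The first bound follows from $z\in E$ and $\|g(x^+)-z\|\le c\|d\|^2$. Since $N$ is the kernel of $J$ followed by the projection onto $E^\perp$, we have $\dist(d,N)\le c\dist(Jd,E)$. Now use $Jd=z-g(x)+(J-\nabla g(x))d$.
\end{proof}

\subsection{Value function for optimality}
Define
\[
v_2(x)=\varphi(x)+h_Y(g(x))=\max_{y'\in Y}\{L(x,y')-h^*(y')\}.
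\]
This function is continuous, with $v_2\le F$ and $v_2(0)=0$. Let $\eta>0$ be a common Lipschitz constant of $\nabla L(\cdot,y')$, $y'\in Y$, on a closed ball $B$ about $0$.

For a step, put $\ell=L(x,y)-h^*(y)$, so that $\ell\le v_2(x)$. For $y'\in Y$ we have
\[
L(x^+,y')-h^*(y')=\varphi(x)+\ip{\nabla\varphi(x)}{d}+\big[\ip{y'}{z}-h^*(y')\big]+D(x,d,y').
\]
The bracket is largest for $y'=y$, and then the first three terms add up to $\ell+\ip{\nabla L(x,y)}{d}=\ell-\ip{d}{Hd}$. Hence
\begin{equation}\label{eq:upper}
v_2(x^+)\le\ell+\max_{y'\in Y}D(x,d,y')-\ip{d}{Hd}\le\ell+c\|d\|^2.
\end{equation}
On the other hand, $v_2\ge L(\cdot,y)-h^*(y)$ and Young's inequality give, for $u\in B$,
\begin{equation}\label{eq:lower}
v_2(u)\ge\ell-\ip{Hd}{u-x}-\tfrac\eta2\|u-x\|^2\ge\ell-c\|d\|^2-\eta\|u-x^+\|^2.
\end{equation}
The iterates may be infeasible, so we compare $v_2$ with $F$ at nearby points.

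\begin{proposition}[Optimality]\label{prop:optimality}
For each $\xi$ near $0$ there is a point $\hat\xi$, tending to $0$ with $\xi$, such that
\begin{equation}\label{eq:exact}
v_1(\hat\xi)=0,\qquad F(\hat\xi)=v_2(\hat\xi)\le v_2(\xi).
\end{equation}
If $\xi=x^+$ for a step from $x$ near $0$, then $v_2(x^+)\le c\|x\|^2$ and
\begin{equation}\label{eq:shadow}
\|\hat\xi-x\|\le c\|d\|,\qquad R(\hat\xi)\le c\|d\|,\qquad v_2(x^+)\le F(\hat\xi)+c\|d\|^2.
\end{equation}
\end{proposition}
\begin{proof}
Let $\hat\xi$ minimize $v_2+(\eta+1)\|\cdot-\xi\|^2$ over $B$. In particular,
\begin{equation}\label{eq:prox}
v_2(\hat\xi)+(\eta+1)\|\hat\xi-\xi\|^2\le v_2(\xi).
\end{equation}
For $\bar y\in\Lambda$ we have $v_2(\hat\xi)\ge L(\hat\xi,\bar y)\ge-\frac\eta2\|\hat\xi\|^2\ge-\eta\|\hat\xi-\xi\|^2-\eta\|\xi\|^2$. Thus $\|\hat\xi-\xi\|^2\le v_2(\xi)+\eta\|\xi\|^2\to0$, and $\hat\xi$ is interior to $B$. By the chain rule, some $\hat y\in\partial h_Y(g(\hat\xi))\subset Y$ satisfies
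\[
\nabla L(\hat\xi,\hat y)=2(\eta+1)(\xi-\hat\xi).
\]
For small $\xi$, Lemma~\ref{lem:mult} gives $\hat y\in\partial h(g(\hat\xi))$ and $F(\hat\xi)=v_2(\hat\xi)$. Hence $g(\hat\xi)\in E$, which proves \eqref{eq:exact}, and $R(\hat\xi)\le c\|\hat\xi-\xi\|$.

Now let $\xi=x^+$. Inequalities \eqref{eq:upper} and \eqref{eq:lower} give
\[
v_2(x^+)\le v_2(u)+c\|d\|^2+\eta\|u-x^+\|^2,\qquad u\in B.
\]
For $u=\hat\xi$, comparison with \eqref{eq:prox} yields $\|\hat\xi-x^+\|\le c\|d\|$, and \eqref{eq:shadow} follows. For $u=0$, Lemma~\ref{lem:posed} yields $v_2(x^+)\le c\|x\|^2$.
\end{proof}

\subsection{Value functions on the critical cone}
Under Assumption~\ref{ass:rho}, we associate with $H\in\cH$ the functions
\[
v_3(w)=\ip{w}{Hw},\qquad v_4(w)=q(w)-(1-\rho)\ip{w}{Hw}.
\]
Both are nonnegative on $C$. They are homogeneous of degree two, and Lipschitz continuous on $t\mathbb B$ with constant $ct$. If an argument of size $O(t)$ is moved by $o(t)$, their values therefore change by $o(t^2)$. The same holds for $q$.

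\section{Dissipation Inequalities}
The first pair is coupled through the length of the step, which enters the inequality for $v_1$ only to fourth order.

\begin{proposition}[Dissipation for stability]\label{prop:diss}
Under Assumption~\ref{ass:curv}, there is $\varkappa>0$ such that every step from $x$ near $0$ satisfies
\begin{align*}
v_1(x^+)-v_1(x)&\le-v_1(x)+c\|d\|^4,\\
v_2(x^+)-v_2(x)&\le-\tfrac\theta2\|d\|^2+\varkappa v_1(x).
\end{align*}
\end{proposition}
\begin{proof}
The first inequality is contained in Proposition~\ref{prop:violation}. Let $w$ be the projection of $d$ onto $N$. For $y'\in Y$, the gradient of $u\mapsto D(x,u,y')-\ip{u}{Hu}$ is bounded by $c\|d\|$ on $\|d\|\mathbb B$. Since $\|w\|^2\ge\|d\|^2-\|d\|\dist(d,N)$, inequality \eqref{eq:curvY} gives
\[
D(x,d,y')-\ip{d}{Hd}\le-\theta\|d\|^2+c\|d\|\dist(d,N).
\]
By Proposition~\ref{prop:violation} and Young's inequality, the right side is at most $-\frac\theta2\|d\|^2+\varkappa v_1(x)$ for small $x$ and a suitable $\varkappa$. Now apply \eqref{eq:upper} and $\ell\le v_2(x)$.
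\end{proof}

The second pair is coupled through the multiplier $y$ of the subproblem, which need not converge or approach $\Lambda_0$. Its effect on both functions is controlled by one scalar,
\[
\tau=q(x)-\ip{x}{A_yx},
\]
which plays the role of a supply rate.

\begin{proposition}[Dissipation for the rate]\label{prop:rate}
Let Assumption~\ref{ass:rho} hold with $\rho>0$. Consider a step from $x^-$ to $x$, followed by a step from $x$ to $x^+$ with matrix $H$ and multiplier $y$. As $x^-\to0$,
\begin{align}
v_3(x^+)&\le\rho^2v_3(x)+\tau+o(\|x^-\|^2),\label{eq:I}\\
v_4(x^+)&\le\rho^2v_4(x)-\rho(2\rho-1)\tau+o(\|x^-\|^2).\label{eq:II}
\end{align}
\end{proposition}
\begin{proof}
We write $\lesssim$ for an inequality that holds up to $o(\|x^-\|^2)$, and put
\[
u=x^+,\qquad a=\ip{x}{Hx},\qquad b=\ip{x}{Hu},\qquad e=\ip{u}{Hu}.
\]
By Lemma~\ref{lem:posed}, $x$ and $u$ are $O(\|x^-\|)$ and lie within $o(\|x^-\|)$ of the convex cone $C$. In the sense of $\lesssim$, the lower bound in \eqref{eq:window} thus applies to $u+\rho x$, and the upper bound to $u-\rho x$.

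Taylor expansion of \eqref{eq:step} gives
\begin{align}
\nabla L(0,y)&=H(x-u)-A_yx+o(\|x\|),\label{eq:taylor1}\\
z&=Ju+\nabla^2g(0)[x,u-\tfrac12x]+o(\|x\|^2).\label{eq:taylor2}
\end{align}
Since $h$ is polyhedral, $\partial h(z)\subset\partial h(0)$ for small $z$. Hence $\ip{\nabla L(0,y)}{w}\le0$ for $w\in C$. As $\nabla L(0,y)=O(\|x^-\|)$, it follows that $\ip{\nabla L(0,y)}{x}\lesssim0$. By \eqref{eq:taylor1}, this means
\begin{equation}\label{eq:normal}
a-b\lesssim q(x)-\tau.
\end{equation}

Let $y'\in\Lambda_0$. Then $\ip{y-y'}{z}\ge0$ and $J^*(y-y')=\nabla L(0,y)$, so \eqref{eq:taylor2} gives
\[
0\lesssim2\ip{\nabla L(0,y)}{u}+\ip{(A_y-A_{y'})x}{2u-x}.
\]
After substitution of \eqref{eq:taylor1}, the terms $\ip{u}{A_yx}$ cancel and leave
\[
\ip{A_{y'}x}{2u-x}\lesssim2(b-e)+\tau-q(x).
\]
For $s\in[0,1]$, add the inequality $(1-s)\ip{x}{A_{y'}x}\le(1-s)q(x)$ to obtain
\begin{equation}\label{eq:key}
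2\ip{u}{A_{y'}x}-s\ip{x}{A_{y'}x}\lesssim2(b-e)+\tau-s\,q(x),\qquad y'\in\Lambda_0.
\end{equation}

First let $y'$ attain the maximum in $q(u+\rho x)$. By \eqref{eq:window},
\begin{align*}
4\rho\ip{u}{A_{y'}x}&\ge q(u+\rho x)-q(u-\rho x)\\
&\gtrsim(1-\rho)(e+2\rho b+\rho^2a)-(1+\rho)(e-2\rho b+\rho^2a)=2\rho(2b-e-\rho^2a).
\end{align*}
Together with \eqref{eq:key} for $s=0$, this gives $2b-e-\rho^2a\lesssim2(b-e)+\tau$, which is \eqref{eq:I}.

Next let $y'$ attain the maximum in $q(u)$. Using \eqref{eq:window}, then \eqref{eq:key} for $s=\rho$, and finally \eqref{eq:normal}, we find
\begin{align*}
q(u)&\le q(u-\rho x)+\rho\big[2\ip{u}{A_{y'}x}-\rho\ip{x}{A_{y'}x}\big]\\
&\lesssim(1+\rho)(e-2\rho b+\rho^2a)+\rho\big[2(b-e)+\tau-\rho q(x)\big]\\
&=(1-\rho)(e-\rho^2a)+2\rho^2(a-b)+\rho\tau-\rho^2q(x)\\
&\lesssim(1-\rho)(e-\rho^2a)+\rho^2q(x)-\rho(2\rho-1)\tau.
\end{align*}
This is \eqref{eq:II}.
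\end{proof}

\section{Stability \& Convergence Analysis}
We now combine each pair into a scalar function, beginning with the first.

\begin{lemma}[Lyapunov function]\label{lem:lyap}
Under Assumption~\ref{ass:curv}, let $S=\varkappa v_1+v_2$ and $c_0=\theta/4$. Every step from $x$ near $0$ satisfies
\begin{equation}\label{eq:descent}
S(x^+)\le S(x)-c_0\|d\|^2.
\end{equation}
Moreover, $S\ge0$ near $0$ if and only if $\bar x$ is a local minimizer of $F$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:descent} follows from Proposition~\ref{prop:diss}, since $d\to0$ as $x\to0$. If $S(\xi)<0$ or $F(\xi)<0$, then $v_2(\xi)<0$, and \eqref{eq:exact} gives $S(\hat\xi)=F(\hat\xi)<0$. So $S$ takes negative values arbitrarily near $0$ exactly when $F$ does.
\end{proof}

We say that $F$ has the \emph{Kurdyka--\L{}ojasiewicz (KL) property} at $\bar x$ if
\[
\psi'(|F(x)|)\,R(x)\ge1\qquad\text{for all $x$ near $0$ with }0<|F(x)|<s_0.
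\]
Here $s_0>0$, and $\psi$ is concave and continuous on $[0,s_0)$, vanishes at $0$, and has a positive continuous derivative on $(0,s_0)$. The vectors $\nabla L(x,y)$ in the definition of $R$ are Fr\'echet subgradients of $F$. By \cite{BDLS}, the property therefore holds whenever $F$ is semialgebraic near $\bar x$ or, more generally, definable there in an o-minimal structure.

\begin{theorem}[Characterization of stability]\label{thm:stability}
Under Assumptions~\ref{ass:standing} and~\ref{ass:curv}, the following hold for iteration \eqref{eq:iteration}.
\begin{enumerate}
\item[(a)] The point $\bar x$ is asymptotically stable if and only if it is a local minimizer and an isolated stationary point.
\item[(b)] It is exponentially stable if and only if it is a local minimizer and $\|x-\bar x\|\le cR(x)$ near $\bar x$ for some $c$.
\item[(c)] Let $F$ have the KL property at $\bar x$. Then $\bar x$ is stable if and only if it is a local minimizer. In that case, every sequence starting near $\bar x$ has finite length and converges to a local minimizer $x_\infty$ with $F(x_\infty)=F(\bar x)$. If $\psi(s)=cs^{1-\alpha}$, convergence is R-linear for $\alpha=\frac12$, and $\|x_k-x_\infty\|=O(k^{-(1-\alpha)/(2\alpha-1)})$ for $\alpha\in(\frac12,1)$.
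\end{enumerate}
\end{theorem}
\begin{proof}
Write $d_k=x_{k+1}-x_k$ and $S_k=S(x_k)$. Along a sequence that stays near $0$, \eqref{eq:descent} gives $d_k\to0$. Passing to the limit in \eqref{eq:step} shows that its cluster points are stationary, with a multiplier in $Y$.

(a) Let $0$ be a local minimizer and an isolated stationary point. Then $S\ge0$ near $0$. If $S(x)=0$, a step from $x$ has $d=0$, so $x$ is stationary and $x=0$. Given a small closed ball $B_1$ about $0$, choose a smaller ball $B_0$ such that all steps from $B_0$ end in $B_1$. Since $S$ is continuous, $s=\inf_{B_1\setminus B_0}S$ is positive, and $\{x\in B_0:S(x)<s\}$ is an invariant neighbourhood of $0$. Sequences in it have no cluster point other than $0$.

Conversely, let $0$ be asymptotically stable. Each stationary point near $0$ generates a constant sequence, so $0$ is isolated among them. Also $S(x_0)\ge\lim_kS_k=0$ for $x_0$ near $0$, and Lemma~\ref{lem:lyap} applies.

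(b) Let $0$ be a local minimizer satisfying the error bound. It is stable by (a). By \eqref{eq:shadow}, every step satisfies $\|x\|\le cR(\hat\xi)+c\|d\|\le c\|d\|$. Propositions~\ref{prop:violation} and~\ref{prop:optimality} and \eqref{eq:descent} now give
\[
0\le S_{k+1}\le c\|x_k\|^2,\qquad \|x_k\|^2\le c(S_k-S_{k+1}).
\]
Thus $S_k$ decreases geometrically, $S_1\le c\|x_0\|^2$ and $\|x_k\|^2\le cS_k$. This is exponential stability.

Conversely, let $0$ be exponentially stable. It is a local minimizer by (a). Call $x$ \emph{$t$-stationary} if there are $z'$ and $y'\in Y\cap\partial h(z')$ with $\|g(x)-z'\|\le t^2$ and $\|\nabla L(x,y')\|\le t$. For small $x$ and $t$ we then have $z'\in E$, so $v_1(x)\le t^4$. Any step from $x$ satisfies
\[
0\le\ip{y-y'}{z-z'}\le ct^2-\ip{d}{Hd}+t\|d\|.
\]
Positive definiteness on $N$ and Proposition~\ref{prop:violation} give $\|d\|^2\le c\ip{d}{Hd}+cv_1(x)$. Hence $\|d\|\le ct$, and the pair $(z,y)$ shows that $x^+$ is $ct$-stationary.

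Fix $k$ with $\Gamma p^k\le\frac12$, and let $x_0$ be small. The error bound is trivial unless $R(x_0)<\|x_0\|$. In that case, Lemma~\ref{lem:mult} shows that $x_0$ is $t$-stationary for every $t\in(R(x_0),\|x_0\|)$. Applying the preceding estimate $k$ times yields $\frac12\|x_0\|\le\|x_k-x_0\|\le ct$. Let $t\downarrow R(x_0)$.

(c) We first transfer the KL property to the steps. We claim that $\chi(s)=c(\psi(s/2)+\sqrt s)$, with $c$ large, satisfies
\begin{equation}\label{eq:KL}
\chi'(|S(x^+)|)\,\|d\|\ge1\qquad\text{whenever $x$ is near $0$ and }S(x^+)\ne0.
\end{equation}
Propositions~\ref{prop:violation} and~\ref{prop:optimality} give $|S(x^+)-F(\hat\xi)|\le c_1\|d\|^2$ for some $c_1$. If $|S(x^+)|\le2c_1\|d\|^2$, the square root in $\chi$ yields \eqref{eq:KL}. Otherwise $|F(\hat\xi)|\ge|S(x^+)|/2$, and concavity with \eqref{eq:shadow} gives
\[
1\le\psi'(|F(\hat\xi)|)R(\hat\xi)\le c\,\psi'(|S(x^+)|/2)\|d\|.
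\]
This proves the claim.

Suppose that $0$ is stable but is not a local minimizer. By Lemma~\ref{lem:lyap}, there is a sequence with $S_0<0$ that stays as close to $0$ as we wish. Then $\chi'(|S_k|)\le\chi'(|S_0|)$ and $d_k\to0$, contradicting \eqref{eq:KL}.

Now let $0$ be a local minimizer, so that $S\ge0$ near $0$. As long as the iterates remain near $0$, we have, for $k\ge1$,
\[
\chi(S_k)-\chi(S_{k+1})\ge c_0(2\|d_k\|-\|d_{k-1}\|).
\]
Indeed, if $S_k>0$, then concavity, \eqref{eq:descent} and \eqref{eq:KL} bound the left side below by $c_0\|d_k\|^2/\|d_{k-1}\|$. If $S_k=0$, then $d_k=0$. Summing over $k=j+1,\dots,M$ and using $c_0\|d_j\|^2\le S_j$ gives
\begin{equation}\label{eq:length}
\sum_{k=j}^M\|d_k\|\le2\|d_j\|+\chi(S_j)/c_0\le c\chi(S_j).
\end{equation}
For $j=0$, the right side tends to $0$ with $x_0$. Induction on $M$ therefore proves stability and finite length. By \eqref{eq:KL}, $S_k\to0$. The limit $x_\infty$ has a multiplier in $Y$, so $0\le F(x_\infty)=v_2(x_\infty)\le S(x_\infty)=0$. Hence it is a local minimizer.

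If $\psi(s)=cs^{1-\alpha}$ with $\alpha\in[\frac12,1)$, then \eqref{eq:descent}--\eqref{eq:length} give
\[
S_{k+1}^{2\alpha}\le c(S_k-S_{k+1}),\qquad\|x_k-x_\infty\|\le cS_k^{1-\alpha}.
\]
For $\alpha=\frac12$, the decay is geometric. For $\alpha>\frac12$ and $S_{k+1}>0$, the difference $S_{k+1}^{1-2\alpha}-S_k^{1-2\alpha}$ is bounded below by a positive constant. This follows from the mean value theorem if $S_{k+1}\ge S_k/2$, and from $S_k\le S_0$ otherwise. Thus $S_k=O(k^{-1/(2\alpha-1)})$, and the stated rate follows.
\end{proof}

We turn to the rate. The next theorem does not use Assumption~\ref{ass:curv}. It rests on the fact that $\tau$ enters \eqref{eq:I} and \eqref{eq:II} with opposite signs exactly when $\rho>\frac12$.

\begin{theorem}[Linear rates]\label{thm:rate}
Let Assumptions~\ref{ass:standing} and~\ref{ass:rho} hold, and let $p\in(0,1)$. The point $\bar x$ is exponentially stable with rate $p$ in each of the following cases.
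\begin{enumerate}
\item[(a)] $p>\rho$, the multiplier is unique, and $(H_k)\subset\cH$ is arbitrary.
\item[(b)] $p>\max\{\rho,1/\sqrt2\}$, either $\Lambda_0=\Lambda$ or $\rho\le1/\sqrt2$, and $(H_k)\subset\cH$ is arbitrary.
\item[(c)] $p>\max\{\rho,1/2\}$, and $(H_k)\subset\cH$ satisfies $\|H_{k+1}-H_k\|\le\delta$ for all $k$, where $\delta>0$ depends only on $p$ and the data in the assumptions.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition \eqref{eq:window} persists when $\rho$ is increased. Keeping $\rho<p$, we may thus assume that $\rho>0$ in (a) and $\rho>\frac12$ in (c). In (b) we may assume that $\rho\ge1/\sqrt2$, with equality unless $\Lambda_0=\Lambda$.

In (a) and (b), put $V_k=v_3+v_4=q$, which does not depend on $H_k$. The sum of \eqref{eq:I} and \eqref{eq:II} is
\[
q(x^+)\le\rho^2q(x)-(2\rho^2-1)\tau+o(\|x^-\|^2).
\]
Recall that $\dist(y,\Lambda)\to0$. In (a), this gives $\tau=o(\|x\|^2)$. In (b), either $2\rho^2-1=0$, or else $\Lambda_0=\Lambda$ and so $\tau\ge-o(\|x\|^2)$. In each case the term containing $\tau$ can be dropped.

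In (c), form $v_3,v_4$ with $H=H_k$ and put
\[
V_k=v_4+\rho(2\rho-1)v_3.
\]
Now $\tau$ cancels in the weighted sum of \eqref{eq:I} and \eqref{eq:II}. Replacing $V_k(x_{k+1})$ by $V_{k+1}(x_{k+1})$ costs at most $\delta\|x_{k+1}\|^2\le c\delta\|x_{k-1}\|^2$.

In all three cases, $V_k(w)\ge\nu\|w\|^2$ on $C$ for some fixed $\nu>0$. Let $t=\nu(p^2-\rho^2)$. If $\delta$ is small enough, the estimates above and Lemma~\ref{lem:posed} provide a neighbourhood $U$ of $0$ such that
\begin{equation}\label{eq:pair}
V_{k+1}(x_{k+1})\le\rho^2\big(V_k(x_k)+t\|x_{k-1}\|^2\big),\qquad
V_k(x_k)\ge\nu\|x_k\|^2-t\|x_{k-1}\|^2
\end{equation}
whenever $k\ge1$ and $x_{k-1}\in U$. Then $Z_k=V_k(x_k)+t\|x_{k-1}\|^2$ satisfies
\[
\nu\|x_k\|^2\le Z_k,\qquad Z_{k+1}\le\rho^2Z_k+t\|x_k\|^2\le p^2Z_k,\qquad Z_1\le c\|x_0\|^2.
\]
For small $x_0$, induction shows that all iterates lie in $U$ and satisfy $\|x_k\|\le\Gamma p^k\|x_0\|$.
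\end{proof}

Case (c) places no condition on the multipliers outside $\Lambda_0$. We can therefore truncate an unbounded multiplier set by using the elastic, or S$\ell_1$QP, subproblem of Fletcher \cite{Fletcher}.

\begin{corollary}[No constraint qualification]\label{cor:elastic}
Consider $\min\{\varphi(x):g(x)\in K\}$ with a convex polyhedron $K$. Let Assumptions~\ref{ass:standing}(c) and~\ref{ass:rho} hold for $h=\imath_K$, where $\Lambda$ may be unbounded. Take any $\beta>\max_{y\in\Lambda_0}\|y\|_\infty$, and replace $h$ in \eqref{eq:sub} by $\beta$ times the $\ell_1$-distance to $K$. Then Theorem~\ref{thm:rate}(c) holds for the resulting iteration. So does Theorem~\ref{thm:rate}(b) if $\rho\le1/\sqrt2$.
\end{corollary}
\begin{proof}
The new function is polyhedral, and its subdifferential at $g(\bar x)$ is $\partial\imath_K(g(\bar x))\cap[-\beta,\beta]^m$. The new multiplier set is therefore bounded and contains $\Lambda_0$. The affine map $\nabla L(\bar x,\cdot)$ vanishes on $\Lambda_0$, which lies in the interior of the box, so the critical cone is unchanged. Thus Theorem~\ref{thm:rate} applies.
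\end{proof}

The admissible matrices $\cH$ and the rate do not depend on $\beta$, although $\delta$, $\Gamma$ and the neighbourhood may. The next two examples show that the bounds $\rho$ in Theorem~\ref{thm:rate}(a) and $\max\{\rho,1/2\}$ in Theorem~\ref{thm:rate}(c) are attained for every $\rho$.

\begin{example}[The rate $\rho$ and the factor two]
Let $\varphi(x)=ax^2/2$, $g=0$, $h=0$ and $H=1$. Then $x^+=(1-a)x$. For $a=1\pm\rho$, Assumption~\ref{ass:rho} holds and the rate is exactly $\rho$. For $a>2$, the minimizer is unstable. Hence the factor in the condition on $2H-A_y$ cannot be increased.
\end{example}

For the remaining examples, let $\varphi=0$, $h(z)=\max\{z_1,z_2\}$ and $g_i(x)=a_i\|x\|^2/2$. The iteration is SQP for the program $\min\{t:g_1(x)\le t,\ g_2(x)\le t\}$, which satisfies the Mangasarian--Fromovitz condition. Here $\Lambda$ is the unit simplex and $C=N=\R^n$. The subproblem is strictly convex, and $x^+$ is its solution whenever
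\begin{equation}\label{eq:example}
\ip{x}{x^+-\tfrac12x}=0\quad\text{and}\quad H(x-x^+)=(y_1a_1+y_2a_2)x\quad\text{for some }y\in\Lambda.
\end{equation}

\begin{example}[The rate $1/2$]
Let $n=1$, $a_1=1$, $a_2=\frac14$ and $H=1$. Assumption~\ref{ass:rho} holds with $\Lambda_0=\Lambda$ for every $\rho\in[0,1)$. By \eqref{eq:example} with $y=(\frac13,\frac23)$, the iteration is $x^+=x/2$, as for Newton's method at a double root.
\end{example}

\begin{example}[Fast switching]
Let $n=2$, $a_1=1$ and $a_2=2$, so that $F(x)=\|x\|^2$. Let $\cH$ consist of the matrices
\[
Q\begin{pmatrix}12&4\\4&2\end{pmatrix}Q^*
\]
for all rotations $Q$. Their eigenvalues are $7\pm\sqrt{41}$, so Assumption~\ref{ass:rho} holds with $\Lambda_0=\{(1,0)\}$ and $\rho=0.95$. Given $x\ne0$, choose $Q$ with $x=\|x\|Q(1,0)^\top$. Then \eqref{eq:example} holds with $y=(0,1)$ and $x^+=\|x\|Q(\frac12,1)^\top$. Thus $\|x^+\|=\frac{\sqrt5}2\|x\|$, and $\bar x$ is unstable. Slow variation therefore cannot be dropped from Theorem~\ref{thm:rate}(c). Likewise, it is not enough to impose Assumption~\ref{ass:curv} for a single multiplier.
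\end{example}

\section{Conclusion}
Under a one-sided curvature bound, the primal SQP iteration has a Lyapunov function even at degenerate stationary points, and for tame problems its stability is equivalent to local optimality. For nonlinear programs with slowly varying Hessian approximations, nonunique multipliers change the worst-case rate from $\rho$ to exactly $\max\{\rho,1/2\}$. Under arbitrary switching, the bound in Theorem~\ref{thm:rate}(b) is sharp for $\rho\ge1/\sqrt2$. We have not determined the exact rate in that case for smaller $\rho$.

\appendix
\section{Equality Constraints with Minimal Smoothness}
The hypotheses of \cite{CK} imply Lipschitz continuity of $\nabla L(\cdot,\bar y)$, but not of $\nabla g$. We cover this case by comparing SQP with a gradient step on the tangent space, as in \cite{BM}. The estimate for that step is due to Taylor, Hendrickx and Glineur \cite{THG}. We repeat its proof because we need a local version. Assumption~\ref{ass:standing} is not imposed here.

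\begin{proposition}[Regular equality constraints]
Let $h=\imath_{\{0\}}$, let $J$ be surjective, and let $\nabla L(\cdot,\bar y)$ be Lipschitz continuous near $0$, where $\Lambda=\{\bar y\}$. Denote by $\lambda$ the restriction of $L(\cdot,\bar y)$ to $N=\ker J$. Let $\cH$ be compact and $\rho\in(0,1)$. Suppose that each $H\in\cH$ is positive definite on $N$ and that
\[
\lambda(w)-\tfrac{1-\rho}2\ip{w}{Hw}\qquad\text{and}\qquad\tfrac{1+\rho}2\ip{w}{Hw}-\lambda(w)
\]
are convex on a fixed ball about $0$ in $N$. Then $\bar x$ is exponentially stable with every rate $p\in(\rho,1)$, for arbitrary $(H_k)\subset\cH$. In particular, this holds with $\rho=\gamma/\mu$ under \cite[Assumption~1]{CK}.
\end{proposition}
\begin{proof}
For small $x$, the matrix $\left(\begin{smallmatrix}H&\nabla g(x)^*\\ \nabla g(x)&0\end{smallmatrix}\right)$ is uniformly invertible. By \eqref{eq:step}, it maps $(d,y-\bar y)$ to $-(\nabla L(x,\bar y),g(x))$. Hence the step exists and is unique, $\|d\|+\|y-\bar y\|\le c\|x\|$, and $Jx^+=o(\|x\|)$.

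Let $\Pi$ be the orthogonal projection onto $N$. Consider consecutive iterates $x^-,x,x^+$ and put $w=\Pi x$. Both $x$ and $x^+$ lie within $o(\|x^-\|)$ of $N$. Applying $\Pi$ to the first equation in \eqref{eq:step} and using $\Pi J^*=0$ gives
\[
\Pi x^+=w'+o(\|x^-\|),\qquad w':=w-\nabla_H\lambda(w).
\]
Here $\nabla_H$ is the gradient for the inner product $\ip{\cdot}{\cdot}_H=\ip{\cdot}{H\cdot}$ on $N$, whose norm we denote by $|\cdot|$.

Near $0$, both $f=\lambda-\frac{1-\rho}2|\cdot|^2$ and $\rho|\cdot|^2-f$ are convex. For small $a,b\in N$ and $\Delta=\nabla_Hf(a)-\nabla_Hf(b)$, we therefore have
\[
f(a)\ge f(b)+\ip{\nabla_Hf(b)}{a-b}_H+\tfrac1{4\rho}|\Delta|^2.
\]
To see this, bound $f(a-\Delta/(2\rho))$ below by the tangent at $b$ and above by the quadratic bound at $a$. Add this inequality for $(a,b)=(w,w')$, $(0,w')$ and $(0,w)$, with weights $\rho$, $1-\rho$ and $\rho(1-\rho)$. Writing $G=\nabla_Hf(w)=\rho w-w'$ and $G'=\nabla_Hf(w')$, we obtain
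\begin{align*}
\rho^2f(w)-f(w')&\ge\tfrac14|G+G'|^2+\tfrac{1-\rho}{4\rho}|G'|^2+(1-\rho)\big(\tfrac14|G|^2-\rho\ip{G}{w}_H\big)\\
&\ge(1-\rho)\big(\tfrac12|G|^2-\rho\ip{G}{w}_H\big)=\tfrac{1-\rho}2\big(|w'|^2-\rho^2|w|^2\big),
\end{align*}
where the second line minimizes over $G'$. Thus $\lambda(w')\le\rho^2\lambda(w)$. Near $0$, the function $\lambda$ has a Lipschitz gradient and lies between two positive multiples of $\|w\|^2$. Hence $V_k=\lambda\circ\Pi$ satisfies \eqref{eq:pair}, and we conclude as in Theorem~\ref{thm:rate}.

Finally, \cite[Assumption~1]{CK} at $x_k=\bar x$ states, in our scaling, that $\ip{w}{H_kw}\ge\mu\|w\|^2$ on $N$ and that $x\mapsto\nabla L(x,\bar y)-H_kx$ is $\gamma$-Lipschitz near $0$. In particular $\|H_k-H_0\|\le2\gamma$, so the closure $\cH$ of $\{H_k\}$ is compact. Since $\gamma\|w\|^2\le(\gamma/\mu)\ip{w}{Hw}$ on $N$, the convexity conditions hold with $\rho=\gamma/\mu$.
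\end{proof}

\end{document}
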